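\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\med}{med}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Optimal Approximation of Sharp Submodular Functions:\\ Greedy and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness is a property of monotone submodular functions under which the factor $1-1/e$ for maximization with a cardinality constraint can be exceeded. Torrico, Singh and Pokutta proved that the greedy algorithm obtains a $1-(1-\theta/c)^{1/\theta}$ fraction of the optimum on $(c,\theta)$-monotonic sharp functions. This leaves open whether the analysis is tight and whether another algorithm can do better.

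We determine the exact worst-case ratio of the greedy algorithm for all $(c,\theta)$. It exceeds the known factor whenever $c>1$. We then give a polynomial-time algorithm, which does not need the sharpness parameters, whose ratio is strictly larger than that of greedy whenever $\theta<1$ and $1<c<e^\theta$. Its ratio is optimal in the value oracle model when $\theta\le1/2$ and $\ln c\le\theta(1-2\theta)(1-\theta)^2$. Finally, we show that the known factor is best possible exactly when $c=1$ and $\theta\in(0,1/2]\cup\{1\}$, and that $1-1/e$ can be beaten exactly when $c<e^\theta$.
\end{abstract}

\section{Introduction}

Many selection tasks, such as placing sensors, summarizing data or seeding a social network, ask for $k$ items that maximize a monotone submodular function. The greedy algorithm obtains a $1-1/e$ fraction of the optimum \citep{nwf78}, and polynomially many queries do not suffice for a better constant \citep{nw78}. Since greedy is usually much closer to optimal on real data, one would like to know which properties make an instance easier, and by how much.

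\citet{tsp20} proposed \emph{sharpness} as such a property. It asks that the optimal elements missing from a feasible set keep a large total marginal value. They proved a guarantee for greedy that improves with sharpness. Here we study the best guarantee that the same hypothesis allows.

We make four contributions: (1) the exact ratio of greedy on sharp functions; (2) an algorithm that exceeds this ratio; (3) a query lower bound that matches this algorithm on a two-dimensional region of parameters; and (4) a complete description of the parameters for which the factor of \citet{tsp20} can be improved.

\subsection{Problem Formulation}

Let $V$ be a set of $n$ elements and let $f:2^V\to\mathbb R_+$ satisfy $f(\emptyset)=0$. Write $f_S(v)=f(S+v)-f(S)$, which is zero for $v\in S$. All functions $f$ in this paper are monotone and submodular, that is, $f_S(v)$ is non-negative and non-increasing in $S$. Given $1\le k\le n$ and a value oracle for $f$, we consider
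\begin{equation}\label{P}
\OPT=\max\{f(S):\ |S|\le k\}.\tag{P}
\end{equation}
We assume $\OPT>0$, and running times count oracle calls and operations on real numbers. The greedy algorithm starts from $S_0=\emptyset$, forms $S_i$ by adding to $S_{i-1}$ a new element of largest marginal value, and returns $S^g=S_k$. Ties are broken arbitrarily.

\begin{definition}[Sharpness; \citealp{tsp20}]
Let $c\ge1$ and $\theta\in(0,1]$. The function $f$ is \emph{$(c,\theta)$-monotonic sharp} if some optimal solution $S^*$ of \eqref{P} satisfies
\[
\sum_{v\in S^*\setminus S}f_S(v)\ge\left(\frac{|S^*\setminus S|}{kc}\right)^{1/\theta}\OPT\qquad\text{whenever }|S|\le k.
\]
It is \emph{$(c,\theta)$-submodular sharp} if some optimal $S^*$ satisfies
$\max_{v\in S^*\setminus S}f_S(v)\ge\frac1{kc}(\OPT-f(S))^{1-\theta}\OPT^\theta$
whenever $|S|\le k$ and $S^*\not\subseteq S$.
\end{definition}

The main theorem of \citet{tsp20} states that on $(c,\theta)$-monotonic sharp functions greedy achieves the factor
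\[
\alpha_0(c,\theta)=1-\left(1-\frac\theta c\right)^{1/\theta}.
\]
They also show that monotonic sharpness implies submodular sharpness, and that the latter suffices for this factor. Throughout we abbreviate
\[
p=1/\theta,\qquad \lambda=c^{-p},\qquad L=\ln(1/\lambda)=(\ln c)/\theta .
\]

\subsection{Our Contributions and Results}

\subsubsection{The Exact Ratio of Greedy}

Our first result replaces $\alpha_0$ by
\[
\alpha_g(c,\theta)=\begin{cases}1-\left(\dfrac{1-\theta+\ln c}{c}\right)^{1/\theta}&\text{if }c\le e^\theta,\\[2mm] 1-1/e&\text{if }c\ge e^\theta.\end{cases}
\]

\begin{theorem}\label{thm:greedy}
If $f$ is $(c,\theta)$-monotonic sharp or $(c,\theta)$-submodular sharp, then $f(S^g)\ge\alpha_g(c,\theta)\OPT$. Conversely, for all $c\ge1$, $\theta\in(0,1]$ and $\eps>0$, there is a $(c,\theta)$-monotonic sharp instance on which some run of greedy has $f(S^g)\le(\alpha_g(c,\theta)+\eps)\OPT$.
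\end{theorem}

We have $\alpha_g>\alpha_0$ for every $c>1$, because $1+\ln c<c$ and $\alpha_0$ decreases in $c$.

\subsubsection{Beyond Greedy}

The worst case for greedy has two phases: greedy first avoids $S^*$, and then picks optimal elements at a constant rate. We design an algorithm for which the rate of picking optimal elements essentially cannot increase over time. Its worst case is a constant rate $\delta$, which leads to the following quantities. For $\delta,s\in[0,1]$ let
\[
J(\delta,s)=(1-\delta s)^{1/\delta}-\lambda\int_s^1(1-\delta x)^{p-1}dx,
\]
where the first term means $e^{-s}$ if $\delta=0$, and let
\[
D(\delta)=\min_{s\in[0,1]}J(\delta,s),\qquad \alpha^*(c,\theta)=1-\max_{\delta\in[0,1]}D(\delta).
\]
A closed form for $D$ appears in Lemma~\ref{lem:D}. The next two theorems are our main results.

\begin{theorem}\label{thm:alg}
For every fixed $\eps>0$ there is a randomized polynomial-time algorithm, which is not given $c$ or $\theta$, that returns a feasible set $S$ with
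\[
\E f(S)\ge(\alpha^*(c,\theta)-\eps)\OPT
\]
on every $(c,\theta)$-monotonic sharp instance. Moreover $\alpha^*\ge\alpha_g$, and the inequality is strict whenever $\theta<1$ and $1<c<e^\theta$.
\end{theorem}

\begin{theorem}\label{thm:hard}
Suppose that $\theta\le1/2$ and $\ln c\le\theta(1-2\theta)(1-\theta)^2$, or that $c\ge e^\theta$. Let $\eps>0$. A randomized algorithm that has expected value at least $(\alpha^*(c,\theta)+\eps)\OPT$ on all $(c,\theta)$-monotonic sharp instances makes $2^{\Omega(n)}$ queries in the worst case, for infinitely many $n$.
\end{theorem}

For a given $\theta$, the first condition covers at least a $1-4\theta$ fraction of the range $0\le\ln c\le\theta$. Table~\ref{tab} compares the three factors. The running time in Theorem~\ref{thm:alg} is $n^{O(\eps^{-6}\log(1/\eps))}$, so the algorithm is of theoretical interest only.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
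\toprule
$\theta$&$c$&previous factor $\alpha_0$&exact greedy ratio $\alpha_g$&new algorithm $\alpha^*$\\
\midrule
$1/4$&$1.05$&$0.663$&$0.665$&$0.673$\\
$1/2$&$1.2$&$0.660$&$0.677$&$0.700$\\
$3/4$&$1.3$&$0.682$&$0.711$&$0.742$\\
$1$&$1.5$&$0.667$&$0.730$&$0.730$\\
\bottomrule
\end{tabular}
\caption{Rounded numerical values. In the first row $\alpha^*$ is optimal by Theorem~\ref{thm:hard}.}\label{tab}
\end{table}

For $c=1$ the three factors coincide. In Section~\ref{sec:ext} we show that local search improves on them if $1/2<\theta<1$, and we deduce the following.

\begin{corollary}\label{cor}
Consider algorithms that make polynomially many queries on $(c,\theta)$-monotonic sharp instances.
\begin{enumerate}
\item The factor $\alpha_0(c,\theta)$ is best possible if and only if $c=1$ and $\theta\in(0,1/2]\cup\{1\}$.
\item A constant factor larger than $1-1/e$ is achievable if and only if $c<e^\theta$.
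\end{enumerate}
\end{corollary}

\subsection{Related Work}

To our knowledge, $\alpha_0$ was the best guarantee known in terms of $(c,\theta)$, apart from the general bound $1-1/e$. Other explanations for the behavior of greedy include stability \citep{crv17}, instance-specific bounds \citep{bqs21} and perturbed budgets \citep{rz22}. As in the last of these works, our analysis of greedy uses the best of several bounds at each step. The closest analogue of our results concerns curvature $\gamma$: the ratio of greedy is $(1-e^{-\gamma})/\gamma$ \citep{cc84}, while the optimal ratio is $1-\gamma/e$ \citep{svw17}.

\paragraph{Techniques.} Our algorithm samples elements with probabilities of the form $1-e^{-tx_v}$. This curve comes from \citet{ccpv07}, and \citet{bnw25} use it in a cutting-plane method. Following it beyond time $1$ is an idea from the measured continuous greedy algorithm \citep{fns11}, which yields the factor $1-(1-\delta)^{1/\delta}$ when $k=\delta n$ \citep{fss24}. Comparing a solution with $S^*$ at all sampling rates is in the spirit of non-oblivious local search \citep{fw14}. We find the vector $x$ by the boosting argument behind regularity lemmas \citep{ttv09}, in the relative entropy form used by \citet{hr10}. Our lower bound follows the symmetry gap method \citep{msv08,v13}, which \citet{fss24} also apply with $k=\delta n$. The new ingredients are the reduction to a constant rate (Lemma~\ref{lem:D}) and the sharp functions that match it (Proposition~\ref{prop:profile}).

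\section{Analysis of the Greedy Algorithm}\label{sec:greedy}

In the analysis of all our algorithms we scale $f$ so that $\OPT=1$. For $u\in[0,1]$ define
\[
\phi(u)=\max\{u,\ u^{1-\theta}/c\},\qquad \tau(u)=\int_u^1\frac{dx}{\phi(x)}.
\]
We begin with two basic facts.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item For $u,\ell\in(0,1]$ we have $\max\{u,\lambda\ell^p\}/\ell\ge\phi(u)$.
\item The function $\tau$ is continuous and strictly decreasing on $[0,1]$, and $\tau(1-\alpha_g)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The maximum is at least $u\ge u\ell$. It is also at least the weighted geometric mean $u^{1-\theta}(\lambda\ell^p)^\theta=u^{1-\theta}\ell/c$.

2. Integration gives $\tau(u)=\ln(1/u)$ for $u\ge\lambda$, and $\tau(u)=L+(1-cu^\theta)/\theta$ for $u\le\lambda$. Hence $\tau(u)=1$ has the solution $u=1/e$ if $L\ge1$, and is equivalent to $cu^\theta=1-\theta+\ln c$ if $L\le1$.
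\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
\emph{The guarantee.} Let $u_i=1-f(S_i)$. We may assume $u_k>0$, so that $\ell_i=|S^*\setminus S_i|/k>0$ for all $i$. By submodularity and monotonicity, the marginal values of the elements of $S^*\setminus S_i$ sum to at least $u_i$. Under monotonic sharpness they also sum to at least $\lambda\ell_i^p$. Lemma~\ref{lem:basic} then gives $u_i-u_{i+1}\ge\phi(u_i)/k$. Under submodular sharpness this follows directly from the definition and the bound $u_i-u_{i+1}\ge u_i/k$. Since $\phi$ is non-decreasing,
\begin{equation}\label{eq:step}
\tau(u_{i+1})-\tau(u_i)\ge\frac{u_i-u_{i+1}}{\phi(u_i)}\ge\frac1k.
\end{equation}
Thus $\tau(u_k)\ge1$, that is, $u_k\le1-\alpha_g$.

\emph{The tight instance.} Let $\mu_m=\frac\lambda k(m/k)^{p-1}$ for $1\le m\le k$. This is non-decreasing in $m$ and at most $1/k$. Start from $(m_0,r_0)=(k,1/k)$, and for $i=0,\dots,k-1$ set
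\[
(m_{i+1},r_{i+1})=\begin{cases}(m_i,\ r_i(1-1/m_i))&\text{if }r_i(1-1/m_i)\ge\mu_{m_i},\\ (m_i-1,\ r_i)&\text{otherwise.}\end{cases}
\]
Call $i$ a \emph{decoy step} in the first case. Both sequences are non-increasing, $r_i>0$, and $m_i\ge k-i$. The ground set consists of a set $S^*$ of size $k$ and one further element $d_i$ for each decoy step $i$. With $m(S)=|S^*\setminus S|$, define
\[
f(S)=1-\frac{m(S)}k+\sum_{i:\,d_i\in S}(r_i-r_{i+1})\min\{m(S),m_i\}.
\]
For $d_i\notin S$ and $v\in S^*\setminus S$ we have
\begin{equation}\label{eq:marg}
f_S(d_i)=\frac{r_i}{m_i}\min\{m(S),m_i\},\qquad f_S(v)=\frac1k-\sum_{i:\,d_i\in S,\ m_i\ge m(S)}(r_i-r_{i+1}).
\end{equation}
Both are non-increasing in $S$. If $j$ is the largest index in the last sum, then $f_S(v)\ge r_{j+1}\ge\mu_{m_j}\ge\mu_{m(S)}$. If the sum is empty, then $f_S(v)=1/k\ge\mu_{m(S)}$. So $f$ is monotone and submodular. Every singleton has value at most $1/k$ and $f(S^*)=1$, so $S^*$ is optimal. As $m\mu_m=(m/(kc))^p$, the function is $(c,\theta)$-monotonic sharp.

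Consider the run that takes $d_i$ in each decoy step and an element of $S^*$ in every other step. By \eqref{eq:marg}, after $i$ steps each remaining element of $S^*$ has marginal value $r_i$, and each remaining $d_j$ has marginal value $r_j\le r_i$. This is therefore a run of greedy. It has $u_i=m_ir_i$ and $u_{i+1}=u_i-r_i=(1-1/m_i)u_i$.

We claim that $kr_i\le(1+1/m_i)\phi(u_i)$ for $i<k$. If $m_i=k$, then $kr_i=u_i$. Otherwise, the last non-decoy step before $i$ shows that $r_im_i/(m_i+1)<\mu_{m_i+1}$. This says $kc\,u_i^\theta<m_i+1$, and so $kr_i=ku_i/m_i\le(1+1/m_i)u_i^{1-\theta}/c$, proving the claim. We also have $\phi(u_{i+1})\ge(1-1/m_i)\phi(u_i)$. Hence
\[
\tau(u_{k-1})\le\sum_{i=0}^{k-2}\frac{r_i}{\phi(u_{i+1})}\le\frac1k\sum_{i=0}^{k-2}\frac{m_i+1}{m_i-1}\le1+\frac{2(1+\ln k)}k.
\]
Since $u_k\ge u_{k-1}-1/k$, Lemma~\ref{lem:basic} gives $\liminf_{k\to\infty}u_k\ge1-\alpha_g$.
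\end{proof}

\section{Analysis of the Reweighting Algorithm}\label{sec:alg}

This section proves Theorem~\ref{thm:alg}. We first collect the properties of $\alpha^*$. For $\delta>0$ we write
\[
q=1/\delta,\qquad w_1=1-\delta,\qquad\text{and, if }\delta<\theta,\quad w_0=\lambda^{1/(q-p)}.
\]

\begin{lemma}\label{lem:D}
Let $c>1$.
\begin{enumerate}
\item We have $D(\delta)=J(\delta,s_\delta)$, where $s_0=\min\{1,L\}$, $s_\delta=\min\{1,(1-w_0)/\delta\}$ for $0<\delta<\theta$, and $s_\delta=1$ for $\delta\ge\theta$. The map $\delta\mapsto s_\delta$ is continuous and positive.
\item If $c<e^\theta$, then $w_0=w_1$ for a unique $\delta_0\in(0,\theta)$. For $\delta\ge\delta_0$ we have $D(\delta)=(1-\delta)^{1/\delta}$. For $0<\delta\le\delta_0$ we have $w_1\le w_0$ and
\begin{equation}\label{eq:D}
D(\delta)=w_0^q-q\lambda\int_{w_1}^{w_0}w^{p-1}dw=\frac\lambda p\left[qw_1^p-(q-p)w_0^p\right].
\end{equation}
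\item For every continuous convex $y:[0,1]\to(0,1]$ there is $s\in[0,1]$ with
\[
\exp\left(-\int_0^s\frac{dx}{y(x)}\right)-\lambda\int_s^1y(x)^{p-1}dx\le1-\alpha^*.
\]
\item We have $\alpha^*\ge\alpha_g$, with strict inequality if $\theta<1$ and $c<e^\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. We have $\partial_sJ=(1-\delta s)^{p-1}[\lambda-(1-\delta s)^{q-p}]$ for $\delta>0$, and $\partial_sJ=\lambda-e^{-s}$ for $\delta=0$. This is negative before $s_\delta$ and positive after it. The ratio $(1-w_0)/\delta$ tends to $L$ as $\delta\downarrow0$ and to $1/\theta\ge1$ as $\delta\uparrow\theta$, which gives continuity.

2. The inequality $w_1\le w_0$ says that
\[
(q-p)\ln\frac1{1-\delta}=1-\sum_{j\ge1}\Big(\frac pj-\frac1{j+1}\Big)\delta^j
\]
is at least $L$. This function decreases strictly from $1$ to $0$ on $(0,\theta)$, and $0<L<1$. The formulas follow from part 1, the substitution $w=1-\delta x$, and $w_0^q=\lambda w_0^p$.

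3. The continuous function $\delta\mapsto y(s_\delta)-(1-\delta s_\delta)$ is at most $0$ at $\delta=0$ and positive at $\delta=1$. Let $\delta<1$ be a zero. The convex function $x\mapsto y(x)-(1-\delta x)$ is at most $0$ at $x=0$ and vanishes at $s_\delta>0$. Therefore $y(x)\le1-\delta x$ on $[0,s_\delta]$ and $y(x)\ge1-\delta x$ on $[s_\delta,1]$. For $s=s_\delta$ the expression is thus at most $J(\delta,s_\delta)\le1-\alpha^*$.

4. Let $\delta$ maximize $D$. Since $\alpha_g<1$, we may assume $D(\delta)>0$, and then $\delta<1$ because $D(1)=0$. Put $\ell(x)=1-\delta x$. Define $u$ by $u(0)=1$, $u'=-u/\ell$ on $[0,s_\delta]$, and $u'=-\lambda\ell^{p-1}$ afterwards. Then $u(1)=D(\delta)$. On $[0,s_\delta]$ we have $u\ge\lambda\ell^p$, with equality at $s_\delta$ if $s_\delta<1$. In that case $\delta<\theta$, and afterwards $(u-\lambda\ell^p)'=-\lambda\ell^{p-1}(1-p\delta)<0$. So everywhere $-u'=\max\{u,\lambda\ell^p\}/\ell\ge\phi(u)$, and
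\[
\tau(D(\delta))=\int_0^1\frac{-u'(x)}{\phi(u(x))}\,dx\ge1.
\]
Now let $\theta<1$ and $L<1$. If $\delta>0$, then $-u'=u/\ell>u=\phi(u)$ for small $x>0$. If $\delta=0$, then $u<\lambda$ and $-u'=\lambda>\phi(u)$ on $(L,1)$. In both cases $\tau(D(\delta))>1$.
\end{proof}

By continuity, $\alpha^*\ge\alpha_g$ also holds at $c=1$. For $c=1$ the function $J(\theta,\cdot)$ is constant and equal to $(1-\theta)^{1/\theta}$, and for $c\ge e^\theta$ we have $D(0)=1/e$. Hence
\begin{equation}\label{eq:equal}
\alpha^*=\alpha_g\qquad\text{if }c=1\text{ or }c\ge e^\theta.
\end{equation}

\subsection{The Algorithm}

Let $1/\eps\ge10$ be an integer. If $k<\eps^{-4}$ we solve \eqref{P} by enumeration, so assume $k\ge\eps^{-4}$. Let $B$ consist of the first $\lceil\eps k\rceil\le2\eps k$ greedy elements, and let $K=kf(B)/|B|\le1/\eps$. The gains of greedy are non-increasing, so $f_B(v)\le K/k$ for all $v$.

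Let $\pi$ be a probability distribution on $V\setminus B$. Give each $v\in V\setminus B$ an independent exponential clock of rate $k\pi_v$, and let $R^\pi_t$ be the set of elements whose clock has rung by time $t$. Define vectors $a^\pi(t)$ and $b^\pi(t)$ by
\[
a^\pi_v(t)=k\,\E f_{B\cup R^\pi_t}(v)\in[0,K],\qquad b^\pi_v(t)=\Pr[v\notin R_t^\pi]=e^{-tk\pi_v}.
\]
Both are non-increasing in $t$, and
\begin{equation}\label{eq:deriv}
\frac d{dt}\E f(B\cup R^\pi_t)=\ip\pi{a^\pi(t)},\qquad \frac d{dt}\frac{\E|R^\pi_t|}k=\ip\pi{b^\pi(t)}.
\end{equation}
We look for a $\pi$ such that, at all times, an element drawn from $\pi$ gains as much value and uses as little budget as a random optimal element. A violated comparison tells us how to move $\pi$ towards $S^*$. We cannot tell which comparison is violated, so Algorithm~\ref{alg} tries all of them.

\begin{algorithm}[h]
\caption{Reweighting}\label{alg}
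\begin{algorithmic}[1]
\Require value oracle for $f$, budget $k\ge\eps^{-4}$, accuracy $\eps$.
\Ensure a set of size at most $k$.
\State Run greedy to obtain $B$ and $K$, and record $S^g$.
\State Let $\Gamma=\{0,\eps^2,2\eps^2,\dots,1/\eps\}$, $\gamma=\eps^3/3$ and $H=\lceil2\gamma^{-2}\ln n\rceil$.
\State Let $\Pi_0$ contain only the uniform distribution on $V\setminus B$, and let $\Pi_1,\dots,\Pi_H$ be empty.
\For{$j=0,\dots,H-1$, each $\pi\in\Pi_j$ and each $t\in\Gamma$}
\State Sample $R^\pi_t$, delete elements from it until $|B\cup R^\pi_t|\le k$, and record $B\cup R^\pi_t$.
\State From fresh samples, compute an estimate $\tilde a\in[0,1]^{V\setminus B}$ of $a^\pi(t)/K$.
\For{$z\in\{\tilde a,\ \mathbf 1-b^\pi(t)\}$}
\State Add to $\Pi_{j+1}$ the distribution proportional to $(\pi_ve^{\gamma z_v})_v$.
\EndFor
\EndFor
\State \Return the best recorded set.
\end{algorithmic}
\end{algorithm}

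The algorithm processes at most $(2|\Gamma|)^H=n^{O(\eps^{-6}\log(1/\eps))}$ distributions. By Hoeffding's inequality and a union bound, $\mathrm{poly}(1/\eps,\log n)$ samples per estimate ensure that, with probability at least $1-\eps$, all estimates are within $\gamma$ in every coordinate. We condition on estimates with this property. The samples used for the recorded sets are unaffected by the conditioning.

Let $Z=S^*\setminus B$. If $Z=\emptyset$, then $S^g$ is optimal. Otherwise let $o$ be the uniform distribution on $Z$.

\begin{lemma}\label{lem:mw}
Some processed distribution $\pi$ satisfies
\[
\int_0^{1/\eps}\ip{o-\pi}{a^\pi(t)}_+\,dt\le2\eps\qquad\text{and}\qquad\int_0^{1/\eps}\ip{\pi-o}{b^\pi(t)}_+\,dt\le\eps,
\]
where $x_+=\max\{x,0\}$.
\end{lemma}
\begin{proof}
Suppose a vector $z$ used at $\pi$ has $\ip{o-\pi}z>\gamma$, and let $\pi'$ be the distribution it produces. By Hoeffding's lemma,
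\[
\mathrm{KL}(o\|\pi')-\mathrm{KL}(o\|\pi)=\ln\sum_v\pi_ve^{\gamma z_v}-\gamma\ip oz\le\gamma\ip{\pi-o}z+\frac{\gamma^2}8\le-\frac78\gamma^2.
\]
Relative entropy is non-negative and is initially at most $\ln n$, so this cannot happen $H$ times in a row. Hence some processed $\pi$ has no such vector $z$. Dropping the superscript, for all $t\in\Gamma$ we get
\[
\ip{o-\pi}{a(t)}\le3\gamma K=\eps^3K,\qquad\ip{\pi-o}{b(t)}\le\eps^3.
\]
If $t$ lies between consecutive points $t'<t''$ of $\Gamma$, monotonicity in $t$ gives
\begin{align*}
\ip{o-\pi}{a(t)}&\le\ip o{a(t')}-\ip\pi{a(t'')}\le\ip o{a(t')-a(t'')}+\eps^3K,\\
\ip{\pi-o}{b(t)}&\le\ip\pi{b(t')}-\ip o{b(t'')}\le\ip o{b(t')-b(t'')}+\eps^3.
\end{align*}
The right-hand sides are non-negative and their first terms telescope. The two integrals are therefore at most $2\eps^2K\le2\eps$ and $2\eps^2\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
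The comparison with $\alpha_g$ was proved above. We show that Algorithm~\ref{alg} has expected value at least $\alpha^*-10\eps$, which suffices after rescaling $\eps$. For $c=1$ this follows from \eqref{eq:equal}, since $S^g$ is recorded. Let $c>1$, take $\pi$ from Lemma~\ref{lem:mw}, and define
\[
\kappa=\frac{|Z|}k,\qquad u(t)=1-\E f(B\cup R_t),\qquad \ell(t)=\frac1k\sum_{v\in Z}e^{-tk\pi_v},\qquad\sigma(t)=\frac1\kappa\int_0^t\ell(t')\,dt'.
\]
Put $\beta=1-4\eps$, and let $t_1$ be the largest $t\le1/\eps$ with $\sigma(t)\le\beta$.

\emph{Size.} Let $t\le t_1$. Since $\sigma'=\ip ob$, Lemma~\ref{lem:mw} and \eqref{eq:deriv} give $\E|R_t|\le(\sigma(t)+\eps)k$. Hence $|B|+\E|R_t|\le(1-\eps)k$. The variance of $|R_t|$ is at most $k$, so by Chebyshev's inequality $\Pr[|B\cup R_t|>k]\le1/(\eps^2k)\le\eps^2$.

\emph{Value.} We have $\kappa\ip o{a(t)}=\E\sum_{v\in S^*}f_{B\cup R_t}(v)$. By submodularity and monotonicity this is at least $u(t)$. The variable $X=|Z\setminus R_t|/k$ has mean $\ell(t)$ and satisfies $\lambda X^p\le\kappa$. Sharpness applies whenever $B\cup R_t$ is feasible, so by Jensen's inequality
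\[
\kappa\ip o{a(t)}\ge\lambda\,\E X^p-\kappa\eps^2\ge\lambda\ell(t)^p-\kappa\eps^2.
\]
Together with \eqref{eq:deriv} and Lemma~\ref{lem:mw}, this shows that on $[0,t_1]$
\[
u'\le-\frac1\kappa\max\{u,\lambda\ell^p\}+\xi,\qquad\text{where }\xi\ge0\text{ and }\int_0^{t_1}\xi\le3\eps.
\]
Fix $t_0\in[0,t_1]$. Use the first term of the maximum up to $t_0$ and the second afterwards. As $u(0)\le1$, we obtain
\begin{equation}\label{eq:split}
u(t_1)\le e^{-t_0/\kappa}-\frac\lambda\kappa\int_{t_0}^{t_1}\ell(t)^pdt+3\eps.
\end{equation}

\emph{Convexity.} We claim that $u(t_1)\le1-\alpha^*+7\eps$. Note that $1-\alpha^*\ge D(1)=0$. If $t_1=1/\eps$, the choice $t_0=t_1$ gives $u(t_1)\le4\eps$. Otherwise $\sigma(t_1)=\beta$, and we define $y:[0,1]\to(0,1]$ by $y(\sigma(t)/\beta)=\ell(t)$. At $x=\sigma(t)/\beta$ we have $y'(x)=\beta\kappa\,\ell'(t)/\ell(t)$. A sum of exponentials is log-convex, so $y'$ is non-decreasing and $y$ is convex. Take $s$ from Lemma~\ref{lem:D}(3), and choose $t_0$ with $\sigma(t_0)=\beta s$. Substituting $dt/\kappa=\beta\,dx/y(x)$ in \eqref{eq:split} gives
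\[
u(t_1)\le\exp\left(-\beta\int_0^s\frac{dx}y\right)-\beta\lambda\int_s^1y^{p-1}dx+3\eps\le\beta(1-\alpha^*)+(1-\beta)+3\eps,
\]
where we used $x^\beta\le\beta x+1-\beta$ for $x\ge0$. This proves the claim.

\emph{Rounding.} Let $t$ be the largest point of $\Gamma$ with $t\le t_1$. Since $|u'|\le K$, we have $u(t)\le u(t_1)+\eps$. The algorithm deletes at most $(|R_t|-\E|R_t|)_+$ elements from $R_t$, which is at most $\sqrt k$ in expectation. Each deletion costs at most $K/k$, for an expected loss of at most $K/\sqrt k\le\eps$. The set recorded for $(\pi,t)$ thus has expected value at least $\alpha^*-9\eps$. Inaccurate estimates cost at most another $\eps$.
\end{proof}

\section{Analysis of the Hard Instances}\label{sec:hard}

We now prove Theorem~\ref{thm:hard}. We hide $S^*$ as a random $\delta$ fraction of the ground set. The value of $S$ will be close to $1-U(\ell,w)$, where $\ell$ and $w$ are the fractions of $S^*$ and of $V\setminus S^*$ that are missing from $S$. We carry out the symmetry gap argument in full, because the functions it produces must be exactly sharp. Recall that $q=1/\delta$ and $w_1=1-\delta$.

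\begin{definition}[Profile]
Let $\delta\in(0,1/2]$ and $T=\{(\ell,w):0\le\ell\le w\le1\}$. A \emph{$\delta$-profile} is a continuous function $U:T\to\mathbb R$ that is $C^1$ on each of the pieces $w\ge w_1$ and $w\le w_1$, and satisfies:
\begin{itemize}
\item[(i)] the partial derivatives $U_\ell,U_w$ are non-negative and non-decreasing in both variables, where on the line $w=w_1$ we take $U_w$ from the upper piece;
\item[(ii)] in both pieces, $U_w=(q-1)U_\ell$ on the diagonal $\ell=w$;
\item[(iii)] $U(0,w)=0$ for all $w$, and $U(\ell,w)=\ell w^{q-1}$ when $w$ is close to $1$;
\item[(iv)] for $w\ge w_1$ we have $U_\ell>0$ and $U_\ell\ge\lambda\ell^{p-1}$.
\end{itemize}
The \emph{gap} of the profile is $U(w_1,w_1)$.
\end{definition}

\begin{proposition}\label{prop:transfer}
Let $\delta$ be rational and suppose that a $\delta$-profile with gap $G$ exists. For every $\eps>0$, achieving the factor $1-G+\eps$ in expectation on $(c,\theta)$-monotonic sharp instances requires $2^{\Omega(n)}$ queries, for all large $n$ such that $\delta n$ is an integer.
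\end{proposition}
\begin{proof}
\emph{Extension to the square.} Let $h(x)=U(x,x)$. The derivative $U_\ell$ is continuous across $w=w_1$, and $h'(x)=qU_\ell(x,x)$ by (ii). For $\ell\ge w$ set $U(\ell,w)=\delta h(\ell)+(1-\delta)h(w)$. On all of $[0,1]^2$ we then have
\[
U_\ell(\ell,w)=U_\ell(\ell,\max\{\ell,w\}),\qquad U_w(\ell,w)=U_w(\min\{\ell,w\},w).
\]
So (i) holds on the square, and $U_\ell$ is continuous there. Write $m=\delta\ell+(1-\delta)w$ and $\rho=U_\ell(0,w_1)>0$. By (i) and (iv),
\begin{equation}\label{eq:floor}
U_\ell(\ell,w)\ge\max\{\rho,\lambda\ell^{p-1}\}\qquad\text{whenever }m\ge w_1.
\end{equation}

\emph{Flattening near the diagonal.} Fix a small $\eta\in(0,1/(8p)]$. With $\med$ denoting the median, let
\[
\zeta=\med\{-\eta,\ \ell-w,\ \eta^2\},\qquad\hat\ell=\ell-(1-\delta)\zeta,\qquad\hat w=w+\delta\zeta,\qquad\hat U(\ell,w)=U(\hat\ell,\hat w).
\]
The map $(\ell,w)\mapsto(\hat\ell,\hat w)$ preserves $m$. It can be written as
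\[
\hat\ell=\med\{\ell-(1-\delta)\eta^2,\ m,\ \ell+(1-\delta)\eta\},\qquad\hat w=\med\{w-\delta\eta,\ m,\ w+\delta\eta^2\},
\]
so it is an order-preserving map of the square into itself. In the band $-\eta\le\ell-w\le\eta^2$ we have $\hat U=h(m)$, whose gradient is $\nabla U(m,m)$ by (ii). On either side of the band the map is a translation. Hence, along any line parallel to an axis, $\hat U$ is continuous and piecewise $C^1$, with derivative $U_\ell(\hat\ell,\hat w)$ or $U_w(\hat\ell,\hat w)$. These derivatives are non-negative and non-decreasing in both variables.

Let $k=\delta n$. For a set $S^*$ of size $k$ define
\[
f(S)=1-\hat U(\ell,w),\qquad\text{where }\ \ell=\frac{|S^*\setminus S|}k,\quad w=\frac{|V\setminus(S^*\cup S)|}{n-k}.
\]
By the above, $f$ is monotone and submodular, and $f(\emptyset)=1-U(1,1)=0$. Here $m=1-|S|/n$, so $S$ is feasible exactly when $m\ge w_1$.

\emph{Optimality of $S^*$.} On the segment $m=w_1$, regard $U$ as a function of its first coordinate $\ell$. It is continuous, and by (iii) it vanishes at $0$ and is increasing near $0$. It is positive elsewhere, being at least $\rho\ell$ for $\ell\le w_1$ and at least $\delta h(w_1)$ for $\ell>w_1$. So for small $\eta$, its minimum over $[(1-\delta)\eta,1]$ is at the left endpoint. Every set of size $k$ has $\hat\ell\ge(1-\delta)\eta$, with equality for $S^*$. Thus $S^*$ is optimal, and
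\[
\OPT=1-(1-\delta)\eta(1-\delta\eta)^{q-1}\in[1-\eta,\ 1-\eta/4].
\]

\emph{Sharpness.} Let $S$ be feasible and $v\in S^*\setminus S$. If $\ell\le w$, then $\hat\ell\ge\ell$. Otherwise $\ell>m\ge1/2$, and $\hat\ell\ge\ell-\eta^2\ge(1-2\eta^2)\ell$. The function $\hat U_\ell$ is uniformly continuous, and $\hat U_\ell(\ell,w)\ge\rho$ by \eqref{eq:floor}. So for large $n$, uniformly in $S$,
\[
kf_S(v)\ge\hat U_\ell(\ell-1/k,w)\ge(1-\eta^2)\,U_\ell(\hat\ell,\hat w)\ge(1-2\eta^2)^p\lambda\ell^{p-1}\ge(1-\eta/4)\lambda\ell^{p-1}.
\]
Summing over the $\ell k$ elements of $S^*\setminus S$ gives at least $\lambda\ell^p\OPT$, as required.

\emph{Hiding $S^*$.} Choose $S^*$ uniformly at random. For a fixed $S$ we have $\E\ell=m$ and $\ell-w=(\ell-m)/(1-\delta)$. By Hoeffding's inequality for sampling without replacement, $|\ell-w|\le\eta^2$ except with probability $2e^{-k\eta^4/2}$. In that event $f(S)=1-h(1-|S|/n)$, which does not depend on $S^*$. Fix the random bits of an algorithm that makes at most $Q$ queries, and run it with these answers. With probability at least $1-2(Q+1)e^{-k\eta^4/2}$, the run on $f$ is identical and its output has value at most $1-h(w_1)=1-G$. So for some $S^*$ the expected ratio is at most
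\[
\frac{1-G}{1-\eta}+2(Q+1)e^{-k\eta^4/2}.
\]
For small $\eta$ this is less than $1-G+\eps$ unless $Q=2^{\Omega(n)}$.
\end{proof}

\subsection{Profiles that Match the Algorithm}

We next build a profile whose gap is exactly $D(\delta)$.

\begin{proposition}\label{prop:profile}
Let $\theta<1/2$, $1<c<e^\theta$ and $0<\delta<\delta_0$. If
\begin{equation}\label{eq:H}
\left(\frac{w_1}{w_0}\right)^p>\frac{(p-1)(q-p)}{(p-2)(q-1)},
\end{equation}
then there is a $\delta$-profile with gap $D(\delta)$.
\end{proposition}
\begin{proof}
Here $q>p>2$ and $w_1<w_0<1$. Put $\nu=(q-1)/(p-1)>1$, and for $w\in[w_1,w_0]$ define $\omega=\omega(w)$ by $\omega^p=w_0^p-\nu(w_0^p-w^p)$. By \eqref{eq:H},
\begin{equation}\label{eq:omega}
(p-1)\omega^p-\nu w^p=(p-2)\nu w^p-(q-p)w_0^p>0.
\end{equation}
In particular $\omega$ is well defined and $0<\omega\le w$. Let
\[
r(w)=\begin{cases}w^{q-1}&\text{if }w_0\le w\le1,\\ \lambda\,\omega(w)^{p-1}&\text{if }w_1\le w\le w_0.\end{cases}
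\]
On $[w_1,w_0]$ we have $\omega'=\nu(w/\omega)^{p-1}$, and so $r'=\lambda(q-1)w^{p-1}/\omega$. The logarithmic derivative of $r'$ is $(p-1)/w-\nu w^{p-1}/\omega^p$, which is positive by \eqref{eq:omega}. Since $\lambda=w_0^{q-p}$, both $r$ and $r'$ are continuous at $w_0$. Thus $r$ is positive, increasing, convex and $C^1$.

\emph{The upper piece.} For $w\ge w_1$ set
\[
U(\ell,w)=\int_0^\ell\max\{r(w),\lambda x^{p-1}\}\,dx.
\]
For $w\ge w_0$ this equals $\ell w^{q-1}$, because $w^{q-1}\ge\lambda w^{p-1}$. For $w_1\le w\le w_0$,
\[
U_\ell=\max\{r(w),\lambda\ell^{p-1}\},\qquad U_w=r'(w)\min\{\ell,\omega\}=\min\{r'(w)\ell,\ \lambda(q-1)w^{p-1}\}.
\]
These derivatives are continuous and non-decreasing in both variables, and at $w=w_0$ they agree with those of $\ell w^{q-1}$. On the diagonal they equal $\lambda w^{p-1}$ and $(q-1)\lambda w^{p-1}$. So (i)--(iv) hold on this piece. Integrating along the diagonal gives
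\[
U(w_1,w_1)=w_0^q-q\lambda\int_{w_1}^{w_0}w^{p-1}dw,
\]
which is $D(\delta)$ by \eqref{eq:D}.

\emph{The lower piece.} The function $P(\ell)=U(\ell,w_1)$ is increasing, convex and $C^1$, with $P(0)=0$ and $P'(w_1)=\lambda w_1^{p-1}$. For $w\le w_1$ set
\[
U(\ell,w)=P(\ell)\big(P(w)/P(w_1)\big)^{q-1}.
\]
As $q>2$, this function satisfies (i) and (ii) on the lower piece, and it vanishes at $\ell=0$. It remains to check that $U_w$ does not drop as $w$ increases through $w_1$. The one-sided values of $U_w/(\lambda(q-1)w_1^{p-1})$ are $P(\ell)/P(w_1)$ from below and $\min\{\ell/\omega(w_1),1\}$ from above. The first is at most $\ell/w_1$ by convexity, and the second is at least $\ell/w_1$.
\end{proof}

In the region of Theorem~\ref{thm:hard}, condition \eqref{eq:H} holds at the worst rate $\delta$.

\begin{lemma}\label{lem:max}
If $0<L\le(1-2\theta)(1-\theta)^2$, then every maximizer of $D$ lies in $(0,\delta_0)$ and satisfies \eqref{eq:H}.
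\end{lemma}
\begin{proof}
The function $(1-\delta)^{1/\delta}$ is strictly decreasing, so every maximizer lies in $[0,\delta_0]$. For $0<\delta\le\delta_0$ put $x=pL/(q-p)$ and $y=(p-1)\delta$. Then $w_0^p=e^{-x}$, and differentiating \eqref{eq:D} with respect to $q$ gives
\begin{equation}\label{eq:dD}
\frac p\lambda\,\frac{dD}{dq}=w_1^{p-1}(1+y)-e^{-x}(1+x).
\end{equation}
If $x\le y$, then $w_1^{p-1}(1+y)<e^{-y}(1+y)\le e^{-x}(1+x)$, so $D$ has a positive derivative in $\delta$. The condition $x\le y$ is equivalent to $L\le(1-\theta)(1-p\delta)$, which holds for small $\delta$. Hence $0$ is not a maximizer. At $\delta_0$ we have $e^{-x}=w_1^p$ and $x=p\ln(1/w_1)<p\delta/w_1$. There \eqref{eq:dD} equals $w_1^p(p\delta/w_1-x)>0$, so $D$ has a negative left derivative in $\delta$, and $\delta_0$ is not a maximizer either.

At a maximizer, therefore, \eqref{eq:dD} vanishes and $x>y$. It follows that
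\[
\left(\frac{w_1}{w_0}\right)^p=w_1\,\frac{1+x}{1+y}>w_1\qquad\text{and}\qquad(1-\theta)(1-p\delta)<L.
\]
Finally, since $w_1>1-\theta$,
\[
\frac{(p-1)(q-p)}{(p-2)(q-1)}=\frac{(1-\theta)(1-p\delta)}{(1-2\theta)w_1}<\frac{L}{(1-2\theta)w_1}\le\frac{(1-\theta)^2}{w_1}<w_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Proposition~\ref{prop:transfer} it suffices to find profiles with rational $\delta$ whose gaps approach $1-\alpha^*$.

Suppose $0<\ln c\le\theta(1-2\theta)(1-\theta)^2$. By Lemma~\ref{lem:max} and continuity, Proposition~\ref{prop:profile} applies to all rational $\delta$ near a maximizer of $D$. Their gaps $D(\delta)$ approach $1-\alpha^*$.

In the remaining cases $\alpha^*=\alpha_g$ by \eqref{eq:equal}. We take $U=\ell w^{q-1}$, which satisfies (i)--(iii) for $\delta\le1/2$ and has gap $(1-\delta)^{1/\delta}$. If $c=1$ and $\theta\le1/2$, then (iv) holds for $\delta\in[\theta,1/2]$ because $q\le p$, and we let rational $\delta$ in this interval tend to $\theta$. If $c\ge e^\theta$, then (iv) holds because $w_1^{q-1}\ge1/e\ge\lambda$, and we let $\delta$ tend to $0$.
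\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Local Search for $c=1$}

For $c=1$, the factor $\alpha_0$ is the exact ratio of greedy, and it is optimal when $\theta\le1/2$. We now show that this restriction on $\theta$ is necessary. For $1/2<\theta<1$ let
\[
\Delta=(1-\theta)^{1/\theta}-(1-\theta)\,\theta^{\theta/(1-\theta)}=(1-\theta)\big[\psi(1-\theta)-\psi(\theta)\big],\qquad\psi(x)=x^{x/(1-x)}.
\]
Since $(\ln\psi)'=(\ln x+1-x)/(1-x)^2<0$ on $(0,1)$, we have $0<\Delta<1-\theta$.

\begin{theorem}\label{thm:ls}
Let $f$ be $(1,\theta)$-monotonic sharp with $1/2<\theta<1$. Start from $S^g$, and swap one element for another as long as this multiplies the value by more than $1+\Delta/(4k)$. After $O(k/\Delta)$ swaps, the resulting set $S$ satisfies
\[
\frac{f(S)}{\OPT}\ge\min\left\{\alpha_0(1,\theta)+\frac\Delta4,\ \ 1-\Big(1-\theta-\frac{\theta\Delta^2}{20}\Big)^{1/\theta}\right\}>\alpha_0(1,\theta).
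\]
\end{theorem}
\begin{proof}
The bound on the number of swaps follows from $f(S^g)\ge1-1/e$. We may assume $f(S)<1$. Let $Z=S^*\setminus S$ and $\ell=|Z|/k>0$. As $|S|=k$, we can assign distinct elements $v'\in S\setminus S^*$ to the elements $v\in Z$. By submodularity and the stopping rule, $f_S(v)\le f_{S-v'}(v)\le f_{S-v'}(v')+\Delta/(4k)$. We sum over $Z$ and use sharpness, submodularity and $1\le f(S\cap S^*)+f(Z)$ to get
\[
\ell^p\le f(S)-f(S\cap S^*)+\Delta/4\le f(S)-1+f(Z)+\Delta/4.
\]

Suppose first that $f(Z)\le\ell+\Delta/2$. The maximum of $\ell-\ell^p$ on $[0,1]$ is $(1-\theta)\theta^{\theta/(1-\theta)}=1-\alpha_0-\Delta$. Hence $1-f(S)\le\ell-\ell^p+3\Delta/4\le1-\alpha_0-\Delta/4$.

Suppose now that $f(Z)>\ell+\Delta/2$. Let $j$ be the first index for which the greedy set satisfies $f(S_j)>\Delta/4$. For $i<j$, greedy gains at least $(f(Z)-f(S_i))/|Z|\ge(1+\Delta/4)/k$, so $j/k\le f(S_j)/(1+\Delta/4)$. Since $\phi\le1$, we have $\tau(u_j)\ge f(S_j)$. By \eqref{eq:step},
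\[
\tau(u_k)\ge1+\tau(u_j)-\frac jk\ge1+\frac{(\Delta/4)^2}{1+\Delta/4}\ge1+\frac{\Delta^2}{20}.
\]
For $c=1$ we have $\tau(u)=(1-u^\theta)/\theta$. So $f(S)\ge f(S^g)=1-u_k$ is at least the second term of the minimum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
1. The factor $\alpha_0$ is improved by Theorem~\ref{thm:greedy} if $c>1$, and by Theorem~\ref{thm:ls} if $c=1$ and $1/2<\theta<1$. For $c=1$ and $\theta\le1/2$ it is optimal by Theorem~\ref{thm:hard} and \eqref{eq:equal}, and $\alpha_0(1,1)=1$.

2. If $c<e^\theta$, then $\phi(u)>u$ on the non-empty interval $(1/e,\lambda)$. Hence $\tau(1/e)<1$ and $\alpha_g>1-1/e$. If $c\ge e^\theta$, apply Theorem~\ref{thm:hard} and \eqref{eq:equal}.
\end{proof}

\paragraph{Remaining parameters.} Apart from the trivial case $(c,\theta)=(1,1)$, we do not determine the optimal ratio outside the regions of Theorem~\ref{thm:hard}. Theorem~\ref{thm:ls} shows that it is not equal to $\alpha^*$ everywhere.

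\end{document}
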